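# Nonlinear Framelet Message Passing: A Four-Band Threshold for Oversmoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Framelet message passing was proposed as a graph network that is stable and resists oversmoothing because a tight frame conserves Dirichlet energy. Its energy bounds omit the activation, which dissipates energy. We analyze the nonlinear network at fixed width, with leaky ReLU activation and independent Gaussian weights, and without skip connections, biases or normalization. We show that oversmoothing is governed by a Brownian capture problem, in which the smooth component is the prey and the high-frequency bands are the predators. With at most three ideal high-pass bands, the time average of the normalized Dirichlet energy tends to zero polynomially. With four or more, on a generically weighted graph, the normalized energy is bounded below in probability uniformly in depth, and the rank does not collapse. The same threshold holds for overlapping framelets, including Haar framelets, at every sufficiently large finite width, although the infinite-width limit always oversmooths. The network is also nonexpansive in mean square at every depth.

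## 1 Introduction

Deep graph neural networks (GNNs) tend to give all nodes the same representation. For graph convolutional networks, this *oversmoothing* appears as exponential decay of the Dirichlet energy (Oono and Suzuki, 2020; Cai and Wang, 2020). Liu, Zhou, Zhang and Wang (2023) proposed framelet message passing (FMP) as a remedy. They argued that a multiscale tight frame yields both stability and non-decaying energy. Their energy bounds concern linear residual layers with positive semi-definite weights, and their stability constant grows exponentially with depth. This leaves open whether a tight frame protects a deep *nonlinear* network, and whether the number of scales matters.

This work answers both questions for the randomly initialized network
$$X_t=\sigma\Big(\sum_{r}W_rX_{t-1}\Theta_{r,t}\Big).$$
Here the $W_r$ are the framelet operators, $\sigma$ is a leaky ReLU, and the $\Theta_{r,t}$ are independent Gaussian $d\times d$ matrices with $d\ge2$ fixed. Write $\bar E_t$ for the Dirichlet energy of $X_t/\|X_t\|$.

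First, **a single exponent governs oversmoothing**. We attach a capture exponent $\beta$ to the network. Under a genericity condition, for every input of positive energy,
$$\frac1T\sum_{t\le T}\bar E_t=T^{-\max(1-\beta,\,0)+o(1)}\quad\text{almost surely}.$$
If $\beta>1$, then $\sup_t\mathbb P(\bar E_t<\delta)\to0$ as $\delta\to0$. In that case every band keeps a share of the signal, and the features do not collapse to rank one (Theorem 15).

Second, **the threshold is four high-frequency bands**. For ideal framelets with one, two or three such bands, the average above has order $T^{-1/2}$, $T^{-1/4}$ and $T^{-0.087\ldots}$, up to factors $T^{o(1)}$. Four bands prevent oversmoothing at every width $d\ge2$. The threshold is the same for overlapping framelets once the width is large enough (Corollary 16). This is a finite-width effect, since at infinite width all these networks oversmooth (Proposition 4).

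Third, **the protection is compatible with stability**. The mean-square Lipschitz constant is one at every depth. A frame with larger high-frequency gain loses this property, and a frame whose high-frequency gains are all smaller oversmooths exponentially (Section 7).

The mechanism is as follows. Near a smooth state, the log-amplitudes of the bands perform random walks, and tightness gives them equal drift. The features stay smooth only while the smooth component leads all the other bands. When one band catches up, the activation cuts the node set in two and refills every band. Oversmoothing therefore depends on whether the capture time has finite mean. For independent walkers, this requires four predators (Bramson and Griffeath, 1991; Ratzkin and Treibergs, 2009).

Section 2 defines the model, and Section 3 treats infinite width. Section 4 introduces the capture exponent. Section 5 analyzes the nonlinear layers, and Sections 6 and 7 prove the results on oversmoothing and stability. Section 8 reviews earlier work, and Section 9 concludes.

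## 2 Framelet Message Passing with Random Weights

### 2.1 Graphs and Dirichlet Energy

Consider a connected weighted graph with node set $\mathcal V$ of size $N\ge2$, adjacency matrix $A$ and degree matrix $D$. Put $\tilde D=D+I$, $L=D-A$ and $\mathcal L=\tilde D^{-1/2}L\tilde D^{-1/2}$. The kernel of $\mathcal L$ is spanned by a positive unit vector $u\propto\tilde D^{1/2}\mathbf 1$. Let $P_0=uu^\top$. Unmarked norms are Euclidean or Frobenius.

For nonzero $X\in\mathbb R^{N\times d}$, define the normalized Dirichlet energy and the *roughness* by
$$\bar E(X)=\frac{\operatorname{tr}(X^\top\mathcal LX)}{\|X\|^2},\qquad \varepsilon(X)=\frac{\|(I-P_0)X\|}{\|X\|}.$$
Then $\lambda_2\varepsilon^2\le\bar E\le2\varepsilon^2$, where $\lambda_2>0$ is the spectral gap.

### 2.2 Bands of a Framelet System

Let $W_r=g_r(\mathcal L)$ for real filters $g_0,\dots,g_K$, where $r$ runs over all passes and levels. The system is *tight* if $g=(g_0,\dots,g_K)$ satisfies $\|g(\lambda)\|=1$ at every eigenvalue. Write $\mathcal W=\operatorname{span}\{W_r\}$.

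**Definition 1 (Bands).** Let $g^0=g(0),g^1,\dots,g^n$ be the distinct values of $g$ on the spectrum. The *band* $F_j$ is the sum of the eigenspaces on which $g=g^j$, and $P_j$ is its orthogonal projection. The *overlaps* are $\rho_{ij}=\langle g^i,g^j\rangle$. We call $F_1,\dots,F_n$ the *high bands*.

Except in Proposition 19, we assume that the system is tight and that
$$F_0=\mathbb Ru,\qquad \rho_*:=\max_{i\ne j}|\rho_{ij}|<1. \tag{1}$$

**Example 1 (Ideal framelets).** The $g_r$ are the indicators of intervals, such as dyadic ones, that partition $[0,2]$. We take enough levels that the low-pass interval contains no positive eigenvalue. Then $\rho_*=0$, and $n$ counts the high-pass intervals that meet the spectrum.

**Example 2 (Haar framelets).** For $J\ge1$ levels and $1\le l\le J$, let
$$g_l(\lambda)=\sin(2^{l-2}\lambda)\prod_{k=1}^{l-1}\cos(2^{k-2}\lambda),\qquad g_0(\lambda)=\prod_{k=1}^{J}\cos(2^{k-2}\lambda).$$
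Since $|g_1|$ is strictly increasing on $[0,2]$, the bands are the eigenspaces and (1) holds.

A *cut* is a set $S$ with $\emptyset\ne S\subsetneq\mathcal V$. Let $u_S$ equal $u$ on $S$ and zero elsewhere.

**Definition 2 (Genericity).** The system is *generic* if

- (G1) $P_ju_S\ne0$ for every band $F_j$ and every cut $S$;
- (G2) either $P_0\in\mathcal W$, or every band is one-dimensional.

**Lemma 3.** *On every connected graph, for Lebesgue-almost every choice of positive edge weights, the spectrum of $\mathcal L$ is simple and (G1) holds. In particular, Examples 1 and 2 are then generic.*

*Proof.* Fix a cut $S$. It suffices that $u_S$ be a cyclic vector of $\mathcal L$, or equivalently that $x=\mathbf 1_S$ be cyclic for $\tilde D^{-1}L$. The Krylov determinant is rational in the weights, so we need only show that it is not identically zero. If all weights are multiplied by $\eta$, then $\eta^{-1}\tilde D^{-1}L$ tends to the original $L$ as $\eta\to0$. It is thus enough to find weights on a spanning tree for which $L$ has simple spectrum and no eigenvector orthogonal to $x$.

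We grow the tree from an edge with exactly one end in $S$, which has this property. Suppose a subtree $\mathcal T$ has it. Attach a node $k$ to $i\in\mathcal T$ with small weight $w$. The old positive eigenvalues remain simple, and their eigenvectors remain non-orthogonal to $x$. One new eigenvalue $\lambda(w)>0$ appears, and it tends to zero with $w$.

Its eigenvector satisfies $(L_{\mathcal T}-\lambda)\phi_{\mathcal T}=\lambda\phi_ke_i$. We may therefore normalize $\phi_k=1$, and then
$$\langle\phi,x\rangle=x_k+\lambda\big\langle(L_{\mathcal T}-\lambda)^{-1}e_i,x_{\mathcal T}\big\rangle .$$
This rational function of $\lambda$ has a pole at each positive eigenvalue of $L_{\mathcal T}$ whose eigenvector is nonzero at $i$. At least one such eigenvalue exists. Hence the function is nonzero for all small $\lambda>0$. ∎

### 2.3 Nonlinear Propagation

Fix $d\ge2$ and $a\in(0,1)$, and let $\sigma(z)=\max(z,az)$. We study
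$$X_t=\sigma(Z_t),\qquad Z_t=\sum_{r=0}^KW_rX_{t-1}\Theta_{r,t}, \tag{2}$$
where all entries of the matrices $\Theta_{r,t}$ are independent centered Gaussians of variance $2/((1+a^2)d)$. We write $\bar E_t=\bar E(X_t)$ and $\varepsilon_t=\varepsilon(X_t)$.

Compared with Liu et al. (2023), we remove the skip connection to isolate the effect of the frame, and each filter and layer has its own weights. We require $a>0$ because a ReLU layer maps a smooth state to zero with probability $2^{-d}$.

## 3 Depth Limitation at Infinite Width

For a positive semi-definite matrix $\Sigma$, put
$$\Psi(\Sigma)=\sum_rW_r\Sigma W_r,\qquad \Phi(\Sigma)=\frac{2}{1+a^2}\,\mathbb E_{z\sim\mathcal N(0,\Sigma)}\big[\sigma(z)\sigma(z)^\top\big].$$
Fix $X_0X_0^\top=\Sigma_0\ne0$ and let $d\to\infty$. By the law of large numbers, $X_tX_t^\top$ converges to $\Sigma_t=\Phi(\Psi(\Sigma_{t-1}))$. In this limit, tightness does not prevent oversmoothing.

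**Proposition 4.** *We have $\Sigma_t\to\operatorname{tr}(\Sigma_0)\,uu^\top$.*

*Proof.* Both maps are continuous and preserve the trace, and $\Psi$ preserves $u^\top\Sigma u$. Averaging over $z$ and $-z$ gives
$$\Phi(\Sigma)_{ik}-\Sigma_{ik}=\frac{(1-a)^2}{1+a^2}\,\mathbb E\max(-z_iz_k,0).$$
So $\Phi$ strictly increases $u^\top\Sigma u$, unless $\Sigma=xx^\top$ with $x\ge0$. In that case $\Phi(\Sigma)=\Sigma$.

Thus $u^\top\Sigma_tu$ increases to a limit. Every limit point $\Sigma$ of the sequence then satisfies $\Psi(\Sigma)=xx^\top$ for some nonzero $x\ge0$. Its image $xx^\top$ is again a limit point, so $\Psi(xx^\top)$ has rank one. The vectors $W_rx$ are therefore parallel, and (1) puts $x$ in a single band. Since $\langle u,x\rangle>0$, that band is $F_0$. Hence $u^\top\Sigma_tu\to\operatorname{tr}\Sigma_0$. ∎

## 4 Capture Exponent of a Framelet System

Energy ratios do not depend on the variance of the weights. In Sections 4–6 we take that variance to be one. Constants $c,C>0$ may depend on the graph, the system, $a$ and $d$, but not on the state or the depth.

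Let $\Lambda_t$ be independent diagonal $d\times d$ matrices, independent of the weights, whose diagonal entries are independent and uniform on $\{a,1\}$. Define
$$\Theta^j_t=\sum_rg^j_r\Theta_{r,t},\qquad \Pi^j_{s,t}=\Theta^j_{s+1}\Lambda_{s+1}\cdots\Theta^j_t\Lambda_t,$$
$$Y^j_{s,t}=\log\|e_1^\top\Pi^j_{s,t}\|,\qquad G^j_{s,t}=Y^j_{s,t}-Y^0_{s,t}.$$
By tightness, each $\Theta^j_t$ has independent standard Gaussian entries. Hence $t\mapsto Y^j_{s,t}$ is a random walk with increments distributed as $\log\|\xi\Lambda\|$, where $\xi$ is a standard Gaussian row. This law has exponential tails and does not depend on $j$. In particular, each gap $G^j$ is a martingale.

**Lemma 5.** *As $T\to\infty$, the process $(T^{-1/2}G^j_{0,\lfloor Ts\rfloor})_{1\le j\le n}$ converges in law to a nondegenerate Brownian motion $B$ in $\mathbb R^n$. Its covariance is a positive multiple of $(1+\kappa_{ij}-\kappa_{0i}-\kappa_{0j})_{ij}$. Here $\kappa_{ii}=1$, and for $i\ne j$ the number $\kappa_{ij}$ depends only on $\rho_{ij},a,d$ and satisfies*
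$$0\le\kappa_{ij}\le\frac{54\,\rho_{ij}^2}{d\,(1-|\rho_{ij}|)^2}. \tag{3}$$

*Proof.* Let $\xi,\xi'$ be standard Gaussian rows with coordinatewise correlation $x$. Put $\psi(x)=\operatorname{Cov}(\log\|\xi\Lambda\|,\log\|\xi'\Lambda\|)$. Given $\Lambda$, the function $\log\|\xi\Lambda\|$ is even and nonconstant. Its Hermite expansion shows that $\psi(x)-\psi(0)$ is a nonzero power series in $x^2$ with summable nonnegative coefficients. So $\psi$ is continuous and
$$0\le\psi(x)-\psi(0)\le x^2(\psi(1)-\psi(0)). \tag{4}$$

For $i\ne j$, let $x_t$ be the cosine between $e_1^\top\Pi^i_{0,t}$ and $e_1^\top\Pi^j_{0,t}$. This is a Markov chain, because $x_{t+1}$ is the cosine between $\xi\Lambda$ and $\xi'\Lambda$ at correlation $\rho_{ij}x_t$. Since $|\rho_{ij}|<1$, the density of $(\xi,\xi')$ is bounded below on a ball, uniformly in $x_t$. The chain therefore satisfies Doeblin's condition. Let $\pi_{ij}$ be its stationary law.

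The conditional covariance of the next increments of $Y^i$ and $Y^j$ is $\psi(\rho_{ij}x_t)$. The ergodic theorem and the martingale functional central limit theorem give the convergence, with
$$\kappa_{ij}=\int\frac{\psi(\rho_{ij}x)-\psi(0)}{\psi(1)-\psi(0)}\,\pi_{ij}(dx).$$

For nondegeneracy, let $\xi^0,\dots,\xi^n$ be standard Gaussian rows with coordinatewise correlations at most $\rho_*$ in absolute value. Suppose that $\sum_jc_j\log\|\xi^j\Lambda\|$ is constant. In the support of the joint law, any one row can approach zero while the others stay bounded away from zero and infinity. So every $c_j$ vanishes. By compactness, the conditional covariance matrices of the increments of $(Y^0,\dots,Y^n)$ are uniformly positive definite.

For (3), let $Q,Q',Q''$ be $\|\xi\Lambda\|^2$, $\|\xi'\Lambda\|^2$ and $\langle\xi\Lambda,\xi'\Lambda\rangle$, each divided by $d(1+a^2)/2$. Their conditional means are $1,1,\rho_{ij}x_t$, and their variances are at most $6/d$. Moreover,
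$$|x_{t+1}-Q''|\le|1-\sqrt{QQ'}|\le|Q-1|+|Q'-1|.$$
In stationarity this gives $\|x_t\|_{L^2}\le|\rho_{ij}|\|x_t\|_{L^2}+3\sqrt{6/d}$. Now apply (4). ∎

A linear map turns $B$ into a standard Brownian motion and an orthant into a simplicial cone. For $n\ge2$, the probability of remaining in such a cone until time $M$ is asymptotic to a positive multiple of $M^{-\beta}$. Here
$$2\beta=\sqrt{\mu+(n/2-1)^2}-(n/2-1),$$
and $\mu$ is the first Dirichlet eigenvalue of the spherical section of the cone (DeBlassie, 1987; Bañuelos and Smits, 1997). For $n=1$, the exponent is $1/2$.

**Definition 6 (Capture exponent).** The number $\beta>0$ is defined by
$$p(M):=\mathbb P\big(B^j(s)<1\text{ for all }j\text{ and all }s\le M\big)=M^{-\beta+o(1)}.$$

If all off-diagonal $\kappa_{ij}$ vanish, this is the exponent $\beta_n$ for one Brownian prey and $n$ independent predators. Ratzkin and Treibergs (2009, Sections 2–3) prove
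$$\beta_1=\tfrac12,\qquad\beta_2=\tfrac34,\qquad\beta_3<1<\beta_4. \tag{5}$$
Numerically, $\beta_3=0.9128\ldots$.

**Lemma 7.** *If $\rho_*=0$, then $\beta=\beta_n$. There is also an absolute constant $C_0$ with the following property. Call a set of bands separated if $d\ge C_0\rho_{ij}^2/(1-|\rho_{ij}|)^2$ for all distinct $F_i,F_j$ in it.*

1. *If $n\le3$ and the set of all bands is separated, then $\beta<1$.*
2. *If $F_0$ and some four high bands form a separated set, then $\beta>1$.*

*Proof.* The first assertion follows from (3). The exponent is continuous in the covariance. Indeed, a linear map near the identity induces a diffeomorphism of the sphere that is $C^1$-close to the identity, and this changes Rayleigh quotients by a factor near one. So the strict inequalities $\beta_1,\beta_2,\beta_3<1<\beta_4$ persist when the off-diagonal $\kappa_{ij}$ are below an absolute constant. By (3), separation ensures this. Finally, additional bands can only decrease $p(M)$. ∎

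## 5 Nonlinear Propagation between Bands

We repeatedly use the following bound for a centered Gaussian vector $y\in\mathbb R^N$. It follows by considering the coordinate of largest variance:
$$\mathbb P\big(\|y\|<\eta\,(\mathbb E\|y\|^2)^{1/2}\big)\le\sqrt N\,\eta. \tag{6}$$

### 5.1 Linear Stretches

All features of the state that we measure are functions of $X_tX_t^\top$. The law of this process is unchanged if (2) is replaced by
$$X_t=\sigma(Z_tO_t)O_t,$$
where the $O_t$ are independent uniform diagonal sign matrices. We use this version, with its natural filtration $\mathcal F_t$.

For $S\subseteq\mathcal V$, let $\Gamma_S$ be the diagonal matrix with entries $1$ on $S$ and $a$ elsewhere. If $z$ is the $k$th column of $Z_t$, the $k$th column of $X_t$ is $\Gamma_Sz$, where $S=\{i:(O_t)_{kk}z_i>0\}$.

Call layer $t$ *kinked* unless each column of $Z_t$ is strictly positive or strictly negative. Set $(\Lambda_t)_{kk}=1$ if $(O_t)_{kk}$ equals the sign of $\langle u,z\rangle$, counting zero as positive. Otherwise set $(\Lambda_t)_{kk}=a$. Then $\Lambda_t$ is uniform and independent of $\mathcal F_{t-1}$ and the weights. This realizes the objects of Section 4 on the same probability space. If none of the layers $s+1,\dots,t$ is kinked, then
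$$P_jX_t=P_jX_s\Pi^j_{s,t}\qquad(0\le j\le n). \tag{7}$$

**Lemma 8.** *(i) There are variables $\Delta_{s,t}\ge0$ with $\mathbb P(\Delta_{s,t}>x)\le Ce^{-x}$ such that, whenever layers $s+1,\dots,t$ are not kinked,*
$$e^{-\Delta_{s,t}}\|P_jX_s\|\le e^{-Y^j_{s,t}}\|P_jX_t\|\le e^{\Delta_{s,t}}\|P_jX_s\|\qquad(0\le j\le n).$$
*(ii) Given $\mathcal F_t$, layer $t+1$ is kinked with probability at most $C\varepsilon_t$.*

*Proof.* (i) For $t>s$, the matrix $\Pi=\Pi^j_{s,t}$ is independent of $\mathcal F_s$, and its law is invariant under left rotations. Its top left singular direction is therefore uniform. Hence, for any $\mathcal F_s$-measurable matrix $Q$,
$$\eta\|Q\|\|\Pi\|_{\rm op}\le\|Q\Pi\|\le\|Q\|\|\Pi\|_{\rm op}$$
except with probability $C\eta$. Apply this to $Q=P_jX_s$ and $Q=e_1^\top$, and use (7).

(ii) Normalize $\|X_t\|=1$. We may assume that $\varepsilon=\varepsilon_t$ is small. A column $z$ of $Z_{t+1}$ is Gaussian with $\mathbb E\|P_jz\|^2=\|P_jX_t\|^2$. Regress it on the standard Gaussian $\xi=\langle u,z\rangle/\|P_0X_t\|$. With $v=X_t^\top u/\|P_0X_t\|$, this gives
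$$z=\xi b+y,\qquad b=\sum_j\rho_{0j}P_jX_tv, \tag{8}$$
where $y\perp u$ is independent of $\xi$, and
$$\|b-u\|\le2\varepsilon,\qquad(1-\rho_*^2)\varepsilon^2\le\mathbb E\|y\|^2\le\varepsilon^2. \tag{9}$$
The entries of $b$ are bounded below by a positive constant. So $z$ has a strict constant sign unless $|\xi|\le C\|y\|$. This event has probability at most $C\varepsilon$. Sum over the $d$ columns. ∎

By (1), we can choose coefficients $(c_r)$ close to $g^0$ so that $h=\sum_rc_rW_r$ is invertible and its eigenvalue on $F_0$ strictly dominates the others in modulus. Fix such an $h$.

**Lemma 9.** *For each $\delta\in(0,1)$ there are $m,c,\delta'>0$ such that, from any nonzero state, with probability at least $c$, we have $\varepsilon_t<\delta$ for some $t\le m$. If $\varepsilon_0\ge\delta$, we may also require $\varepsilon_t>\delta'$.*

*Proof.* We use the form (2). If $x$ lies in the column span of the state, suitable weights produce the columns $\sigma(hx),\sigma(-hx),0,\dots,0$. Their span contains both $hx$ and $|hx|$. So after one layer the span contains a vector $x'$ with $P_0x'\ne0$. If $\varepsilon_0>0$, we can also arrange $x'\notin F_0$.

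After $k$ more layers, we can obtain the columns $\sigma(\pm h^kx')$. The roughness of this state tends to zero as $k\to\infty$, and it is positive if $x'\notin F_0$. The required strict inequalities persist under small changes of the input and the weights. The weights have full support, so compactness of $\{\|X\|=1\}$ and of $\{\|X\|=1,\varepsilon\ge\delta\}$ gives uniform constants. ∎

### 5.2 A Height Function

For the rest of this section, the system is generic. A kink could nearly erase a band by cancellation. To control this, we track finitely many subspaces in addition to the bands.

For a subspace $H$, let $P_H$ be its orthogonal projection, and put $\mathcal WH=\sum_rW_rH$. We construct a finite family $\mathcal H$ of nonzero subspaces, containing the bands, such that for all $H\in\mathcal H$ and $S\subseteq\mathcal V$:

- (H1) $\mathcal WH\in\mathcal H$, and $\mathcal W^NH$ contains a band;
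- (H2) $\mathcal W\Gamma_SH$ contains a member of $\mathcal H$.

Note first that $\Gamma_Su=au+(1-a)u_S$. So (G1) gives
$$P_j\Gamma_Su\ne0\qquad\text{for all }j\ge0\text{ and all cuts }S. \tag{10}$$

If $P_0\in\mathcal W$, take $\mathcal H=\{F_0,\dots,F_n\}$. Then $\mathcal WF_j=F_j$, and (10) gives $\mathcal W\Gamma_SF_j\supseteq F_0$ for every cut.

Otherwise the bands are lines. Let $\mathcal H$ be the smallest family that contains them and is closed under all maps $H\mapsto\mathcal W\Gamma_SH$. For any subspace $H'$ we have $\mathcal WH'\supseteq hH'$. If the dimensions agree, then $H'$ is invariant under all $h^{-1}W_r$. By (1), these operators separate the bands, so $H'$ is a sum of bands and $\mathcal WH'=H'$. Each of our maps therefore raises the dimension or outputs a sum of bands. Thus every member of $\mathcal H$ arises from a sum of bands in fewer than $N$ steps. The family is finite, and (H1) and (H2) hold.

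With values in $[0,\infty]$, define
$$U(X)=\max_{0\le j\le n}\log\frac{\|X\|}{\|P_jX\|},\qquad V(X)=\max_{H\in\mathcal H}\log\frac{\|X\|}{\|P_HX\|}.$$
Then $U\le V$. Write $U_t=U(X_t)$ and $V_t=V(X_t)$.

**Lemma 10.** *There are adapted variables $\zeta_t\ge0$ with $\mathbb P(\zeta_{t+1}>x\mid\mathcal F_t)\le Ce^{-cx}$ such that:*

1. *$V_{t+1}\le V_t+\zeta_{t+1}$ and $\varepsilon_{t+1}\ge e^{-\zeta_{t+1}}\varepsilon_t$.*
2. *If layers $t+1,\dots,t+N$ are not kinked, then $V_{t+N}\le U_t+\zeta_{t+1}+\dots+\zeta_{t+N}$.*
3. *$\mathbb P(V_{t+N}\le U_t+C\mid\mathcal F_t)\ge c$.*

*Proof.* The matrix $\sum_rW_r\Gamma_SP_H\Gamma_SW_r$ is positive semi-definite with range $\mathcal W\Gamma_SH$. So each column $z$ of $Z_{t+1}$ satisfies
$$\mathbb E\big[\|P_H\Gamma_Sz\|^2\mid\mathcal F_t\big]\ge c\,\|P_{\mathcal W\Gamma_SH}X_t\|^2.$$
There are finitely many pairs $(H,S)$, and $\|X_{t+1}\|/\|X_t\|$ has bounded second moment. By (6) and a union bound, we can choose $\zeta_{t+1}$ with the stated tail so that
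$$\frac{\|P_H\Gamma_Sz\|}{\|X_{t+1}\|}\ge e^{-\zeta_{t+1}}\frac{\|P_{\mathcal W\Gamma_SH}X_t\|}{\|X_t\|} \tag{11}$$
simultaneously for all $H\in\mathcal H$, all $S$ and all columns $z$. With (H2), this gives the first inequality in part 1.

The map $\sigma^{-1}$ is $1/a$-Lipschitz and preserves $F_0$. Hence $\|(I-P_0)X_{t+1}\|\ge a\|(I-P_0)z\|$. By (6), enlarging $\zeta_{t+1}$ gives the second inequality.

Put $v_t(H)=\log(\|X_t\|/\|P_HX_t\|)$. In a layer that is not kinked, $\Gamma_S$ is scalar, so (11) gives
$$v_{t+1}(H)\le v_t(\mathcal WH)+\zeta_{t+1}. \tag{12}$$
Iterating and using (H1) proves part 2.

For part 3, let $z_1,z_2$ be the first two columns of $Z_{t+1}$, and let $o_1,o_2$ be the corresponding entries of $O_{t+1}$. The sign vectors of $o_1z_1$ and $-o_2z_2$ are independent and identically distributed in $\{-1,0,1\}^N$. They agree with probability at least $3^{-N}$. In that case, the first two output columns are $\Gamma_Sz_1$ and $\Gamma_{S^c}z_2$ for some $S$.

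Since $\Gamma_S+\Gamma_{S^c}=(1+a)I$, we have $\mathcal WH\subseteq\mathcal W\Gamma_SH+\mathcal W\Gamma_{S^c}H$. So (11) again gives (12), up to an additive constant. This occurs in $N$ consecutive layers with probability at least $3^{-N^2}$. For large $C$, the sum of the corresponding $\zeta$'s exceeds $C$ with at most half that probability. ∎

### 5.3 Regeneration of All Bands

**Lemma 11.** *There are $m,c,C_1$ such that, whenever $\varepsilon_t>0$,*
$$\mathbb P\big(V_s\le\log(1/\varepsilon_t)+C_1\text{ for some }s\in(t,t+m]\ \big|\ \mathcal F_t\big)\ge c\,\varepsilon_t. \tag{13}$$
*Consequently, for $\theta\in(0,1]$ and $T\ge1$,*
$$\mathbb P\Big(\min_{t\le T}V_t>\log(1/\theta)+C_1,\ \ \sum_{t\le T}\varepsilon_t\mathbf 1_{\{\varepsilon_t\ge\theta\}}>x\Big)\le Ce^{-cx}, \tag{14}$$
*with constants independent of $\theta$ and $T$.*

*Proof.* Normalize $\|X_t\|=1$. First let $\varepsilon=\varepsilon_t<\delta$, where $\delta$ is a small constant. Up to sign, the first output column is $\sigma(\xi b+y)$ as in (8). By (9) and (10), $\|P_j\Gamma_Sb\|\ge c$ for all $j$ and all cuts $S$.

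By (6) and (9), $c\varepsilon\le\|y\|\le C\varepsilon$ with probability at least $1/2$. Fix such a $y$. Since $y\perp u$ and $u>0$, it has an entry above $c\varepsilon$ and an entry below $-c\varepsilon$. So for $|\xi|\le c_1\varepsilon$, with $c_1$ small, the positive entries of $\xi b+y$ form a cut.

On this interval, $\xi\mapsto P_j\sigma(\xi b+y)$ is piecewise affine, with at most $N+1$ pieces and speed at least $c$. Its norm is therefore below $\eta\varepsilon$ on a set of length at most $C\eta\varepsilon$. Choose $\eta$ so that these $n+1$ sets cover at most half the interval.

The other columns are independent of the first, and their total norm is bounded with probability at least $1/2$. Hence $U_{t+1}\le\log(1/\varepsilon)+C$ with probability at least $c\varepsilon$. Lemma 10(3) now gives (13). If $\varepsilon_t\ge\delta$, apply Lemma 9 first.

For (14), let $\tau$ be the first time that $V_t\le\log(1/\theta)+C_1$. Put $\varepsilon'_t=\varepsilon_t\mathbf 1_{\{\varepsilon_t\ge\theta\}}$. By (13), for each $0\le i<m$,
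$$\mathbf 1_{\{\tau>i+km\}}\exp\Big(c\sum_{l<k}\varepsilon'_{i+lm}\Big)$$
is a supermartingale in $k$. Apply Markov's inequality to each residue class. The last $m$ terms of the sum in (14) contribute at most $m$. ∎

## 6 Oversmoothing Threshold in Framelet Message Passing

We first bound from below the probability of a long smooth period. This does not use genericity.

**Lemma 12.** *For every $\alpha>\beta$ there are $c,C$ such that, from every nonzero state and for all $T\ge1$,*
$$\mathbb P\Big(\sum_{t\le T}\bar E_t\le C\Big)\ge c\,T^{-\alpha}.$$

*Proof.* The Cameron–Martin norm of $s\mapsto s\mathbf 1/\sqrt M$ on $[0,M]$ does not depend on $M$. The Cameron–Martin formula and Hölder's inequality give, for every $q>1$,
$$\mathbb P\big(B^j(s)<\tfrac14-s/\sqrt M\text{ for all }j\text{ and }s\le M\big)\ge c_q\,p(16M)^q.$$
Choose $q$ with $q\beta<\alpha$. Then fix a square integer $M>1$ for which the right side exceeds $2M^{-\alpha}$.

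Suppose $\varepsilon_0\le e^{-R}$, where $R$ is a large integer. By Lemmas 5 and 8(i), with probability at least $2M^{-\alpha}-o(1)$ as $R\to\infty$,
$$G^j_{0,t}<\frac R4-\frac{t}{R\sqrt M},\qquad\Delta_{0,t}\le\frac R{16}\qquad(1\le j\le n,\ t\le MR^2).$$
On this event, before the first kink,
$$\varepsilon_t\le2\exp\Big(-R+\max_jG^j_{0,t}+2\Delta_{0,t}\Big)\le\exp\Big(-\frac R2-\frac t{R\sqrt M}\Big).$$
By Lemma 8(ii), a kink from such a state occurs with probability at most $CMR^2e^{-R/2}$. So for $R\ge R_1$, with probability at least $M^{-\alpha}$, the roughness stays below $e^{-R/2}$ for $MR^2$ layers and ends below $e^{-\sqrt MR}$.

Use Lemma 9 to reach $\varepsilon\le e^{-R_1}$. Then repeat this step with $R=M^{i/2}R_1$ for $0\le i\le\log_MT$. All stages succeed with probability at least $cT^{-\alpha}$, and they last at least $T$ layers. The stage with parameter $R$ contributes at most $2MR^2e^{-R}$ to the sum. These bounds are summable. ∎

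For the converse, we show that the height contracts on its diffusive time scale.

**Lemma 13.** *Let the system be generic and $0<\alpha<\beta$. There are $M,R_*\ge1$ such that, if $R=V_0\in[R_*,\infty)$, $T=\lceil MR^2\rceil$ and $\tau=\inf\{t:V_t\le\sqrt R\}$, then*
$$\mathbb E\,V_{\tau\wedge T}^{2\alpha}\le\tfrac12R^{2\alpha}.$$

*Proof.* Fix $M\ge1$ and let $R\to\infty$. All estimates are uniform over inputs with $V_0=R$. The constants $c,C$ do not depend on $M$ once $R$ is large.

*Step 1: there are few kinks.* Taking $\theta=1/T$ in (14) gives
$$\mathbb P\Big(\tau>T,\ \sum_{t\le T}\varepsilon_t>x\Big)\le Ce^{-cx}.$$
Let $\nu_t$ count the kinked layers up to $t$, and put $\nu=\nu_T$. By Lemma 8(ii), $\exp(\nu_t-C\sum_{s<t}\varepsilon_s)$ is a supermartingale for suitable $C$. Hence
$$\mathbb P(\tau>T,\ \nu\ge k)\le Ce^{-ck}. \tag{15}$$
Set $s_0=0$, and let $s_i$ be the minimum of $T$ and the index of the $i$th kinked layer. These are stopping times, so each process $(G^j_{s_i,s_i+t})_{j,t}$ has the law of $(G^j_{0,t})_{j,t}$.

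Put $\ell=\log^2R$. Let $\Omega$ be the event on which:

- $\Delta_{s,t}$, $\zeta_t$ and $|G^j_{s,t+1}-G^j_{s,t}|$ are at most $\ell$ for all $j$ and $s\le t\le T$;
- no layer $t+1\le T$ with $\varepsilon_t<e^{-\ell}$ is kinked;
- either $\tau\le T$ or $\sum_{t\le T}\varepsilon_t\le\ell$.

Then $\mathbb P(\Omega^c)\le CT^2e^{-c\ell}$, which decays faster than any power of $R$.

*Step 2: the height grows at most diffusively.* Let $\mu_i=\max_{j,\,t\le T}|G^j_{s_i,s_i+t}|$. On $\Omega$, Lemma 8(i) gives $U_t\le U_{s_i}+2\mu_i+2\ell$ for $s_i\le t<s_{i+1}$. We claim that
$$V_{s_{i+1}}\le V_{s_i}+2\mu_i+(N+3)\ell. \tag{16}$$
If $s_{i+1}-s_i\le N$, this follows from Lemma 10(1). Otherwise, apply Lemma 10(2) at $t=s_{i+1}-1-N$, and then Lemma 10(1) to the last layer.

Burkholder's inequality gives $\|\mu_i\|_{L^q}\le C_q\sqrt T$. Sum (16) over $0\le i\le\nu$, and use the Minkowski and Cauchy–Schwarz inequalities with (15). For every $q\ge1$,
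$$\|V_T\mathbf 1_{\{\tau>T\}}\|_{L^q}\le R+C_q\sqrt T\sum_{i\ge0}\mathbb P(\tau>T,\nu\ge i)^{1/(2q)}+o(1)\le C_q\sqrt M\,R. \tag{17}$$
The $o(1)$ term covers $\Omega^c$, where we use $V_T\le R+\sum_{t\le T}\zeta_t$.

*Step 3: survival requires avoiding capture.* Work on $\Omega\cap\{\tau>T\}$. Suppose layers $s+1,\dots,t\le T$ are not kinked, and $\|P_jX_s\|\ge e^{-r}\|X_s\|$ for some $j\ge1$ and $r\ge0$. Then
$$G^j_{s,t}\le r+\ell^3. \tag{18}$$
Indeed, the increments are at most $\ell$. If (18) failed, we would have $t-s\ge\ell^2$, and $G^j_{s,t'}\ge r+2\ell$ at the last $\lceil2\ell\rceil$ times $t'\le t$. At those times, Lemma 8(i) gives $\|P_jX_{t'}\|\ge\|P_0X_{t'}\|$, so $\varepsilon_{t'}\ge2^{-1/2}$. This contradicts $\sum_{t\le T}\varepsilon_t\le\ell$.

Fix $k$ and suppose $\nu\le k$. One of two cases occurs.

In the first case, $s_1\ge T/2$. Then (18) applies to every $j$ with $s=0$ and $r=R$. So $G^j_{0,t}\le2R$ for all $j$ and $t\le T/3$. By Lemma 5, the upper limit of this probability is at most $p(M/27)$.

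In the second case, $s_{i+1}-s_i\ge T/(2k)$ for some $1\le i\le\nu$. The definition of $\Omega$ and Lemma 10(1) give $\varepsilon_{s_i}\ge e^{-2\ell}$. So (18) applies to some $j$ with $s=s_i$ and $r=3\ell$, and
$$\max_{t\le T/(3k)}G^j_{s_i,s_i+t}\le2\ell^3=o(\sqrt T).$$
By Lemma 5 and a union bound over $i\le k$ and $j$, this probability tends to zero.

Letting $k\to\infty$ in (15), we obtain $\limsup_{R\to\infty}\mathbb P(\tau>T)\le p(M/27)$.

*Step 4: contraction.* On $\{\tau\le T\}$ we have $V_\tau\le\sqrt R$. Hölder's inequality and (17) give, for every $q>1$,
$$\limsup_{R\to\infty}R^{-2\alpha}\,\mathbb EV_{\tau\wedge T}^{2\alpha}\le C_qM^\alpha p(M/27)^{1-1/q}.$$
Choose $q$ with $\beta(1-1/q)>\alpha$. The right side is then below $1/4$ for large $M$. ∎

**Lemma 14.** *In the setting of Lemma 13, let $\mathcal R=\{V\le R_*\}$ and $\tau_*=\inf\{t\ge1:X_t\in\mathcal R\}$. Then $\sup_{X\in\mathcal R}\mathbb E_X\tau_*^\alpha<\infty$. Moreover, $\tau_*<\infty$ almost surely whenever $\varepsilon_0>0$.*

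*Proof.* Suppose $V_0<\infty$, and apply Lemma 13 repeatedly until a round ends in $\mathcal R$. Let $R_i$ be the height after $i$ rounds, redefined as zero once it is at most $R_*$. Then $\mathbb ER_i^{2\alpha}\le2^{-i}V_0^{2\alpha}$, and the hitting time of $\mathcal R$ is at most $(M+1)\sum_iR_i^2$. Its $\alpha$th moment is therefore at most $CV_0^{2\alpha}$, by Minkowski's inequality if $\alpha\ge1$ and by subadditivity otherwise. From $\mathcal R$ we have $V_1\le R_*+\zeta_1$, which proves the first claim.

For the second claim, it remains to exclude the event that $V_t=\infty$ for all $t$. Letting $\theta\to0$ and $T\to\infty$ in (14) shows that $\sum_t\varepsilon_t<\infty$ almost surely on this event. By Lemma 8(ii) and the conditional Borel–Cantelli lemma, there is then no kink after some time $s$.

Fix $s$. Lemma 10(1) gives $\varepsilon_s>0$, so $P_jX_s\ne0$ for some $j\ge1$. If there is no later kink and $\varepsilon_t\to0$, then Lemma 8(i) shows that $G^j_{s,t}-2\Delta_{s,t}$ is bounded above. This has probability zero, because in probability $\max_{t\le T}G^j_{s,t}$ has order $\sqrt T$ and $\max_{t\le T}\Delta_{s,t}=O(\log T)$. ∎

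We can now prove the main result. Write $\mathrm{sv}_2(X)$ for the second singular value of $X$.

**Theorem 15 (Oversmoothing law).** *Consider the network (2) with a tight system satisfying (1), any $d\ge2$, any $a\in(0,1)$, and any input with $\bar E_0>0$.*

1. *Almost surely, $\sum_{t\le T}\bar E_t\le T^{\min(\beta,1)+o(1)}$.*
2. *If the system is generic, then almost surely $\sum_{t\le T}\bar E_t=T^{\min(\beta,1)+o(1)}$.*
3. *If the system is generic and $\beta>1$, then*
$$\lim_{\delta\to0}\ \sup_{t\ge0}\ \mathbb P(\bar E_t<\delta)=0.$$
*In particular, $\inf_t\mathbb E\bar E_t>0$. Moreover,*
$$\lim_{\delta\to0}\ \limsup_{t\to\infty}\ \mathbb P\Big(\min\big\{\mathrm{sv}_2(X_t),\|P_0X_t\|,\dots,\|P_nX_t\|\big\}<\delta\|X_t\|\Big)=0.$$

*Proof.* (1) Let $\alpha>\beta$, and take $C$ from Lemma 12. Restart that lemma each time the accumulated energy exceeds $C$. Since $\bar E_t\le2$,
$$\mathbb P\Big(\sum_{t\le T}\bar E_t>k(C+2)\Big)\le(1-cT^{-\alpha})^k.$$
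Take $k=\lceil T^\alpha\log^2T\rceil$ and apply the Borel–Cantelli lemma. The bound with exponent one is trivial.

(2) Let $\alpha<\min(\beta,1)$, and let $T_0<T_1<\cdots$ be the visits to $\mathcal R$. By Lemma 14 they are finite, and $\mathbb E(T_k-T_0)^\alpha\le Ck$. Markov's inequality and the Borel–Cantelli lemma along $k=2^i$ give $T_k\le k^{1/\alpha+o(1)}$. Each visit contributes at least $\lambda_2e^{-2R_*}$ to the sum. Now let $\alpha\uparrow\min(\beta,1)$.

(3) Take $1<\alpha<\beta$. Decomposing at the last visit to $\mathcal R$ gives, for $R>R_*$,
$$\mathbb P(V_t>R)\le\mathbb P(T_0>t)+\sum_{k\ge1}\sup_{X\in\mathcal R}\mathbb P_X(\tau_*>k,\ V_k>R).$$
The $k$th term is at most $Ck^{-\alpha}$ by Lemma 14. It tends to zero as $R\to\infty$ by Lemma 10(1). Hence
$$\lim_{R\to\infty}\limsup_{t\to\infty}\mathbb P(V_t>R)=0. \tag{19}$$
This proves the claim about the bands. It also proves the claim about $\bar E_t$, since $\bar E_t\ge\lambda_2e^{-2V_t}$ and each $\bar E_t$ is almost surely positive.

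For the rank, consider $X$ in the compact set $\{\|X\|=1,\ V\le R\}$. By (1), the covariance $\Psi(XX^\top)$ has rank at least two. The preimage of a line under $\sigma$ is a union of two rays, which has measure zero for this Gaussian law. So the next state has rank at least two almost surely.

The function $X\mapsto\mathbb P_X(\mathrm{sv}_2(X_1)\le\delta\|X_1\|)$ is upper semicontinuous and decreases to zero with $\delta$. By Dini's theorem, the convergence is uniform on the compact set. Combine this with (19). ∎

Theorem 15, Lemmas 3 and 7, and (5) give the threshold.

**Corollary 16 (Four bands).** *Suppose $d\ge\max\{2,\,C_0\rho_*^2/(1-\rho_*)^2\}$ and $\bar E_0>0$.*

1. *If $n\le3$, then $T^{-1}\sum_{t\le T}\bar E_t\to0$ almost surely.*
2. *If $n\ge4$ and the system is generic, then all conclusions of Theorem 15(3) hold.*

*For generic ideal framelets with $n\le3$, the average equals $T^{\beta_n-1+o(1)}$ at every width $d\ge2$. For Haar framelets, case 2 applies on every connected graph with $N\ge5$, for almost all edge weights and all sufficiently large $d$.*

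**Remark 17.** For a generic system, Lemma 7 needs only four high bands that are separated from one another and from $F_0$. Responses at disjoint scales are orthogonal, so a multiscale system can achieve this at width two. Overlapping filters achieve it through larger width. Also, when $P_0\in\mathcal W$, condition (G1) is needed only for those four bands. Restricting $\mathcal H$, $U$ and $p(M)$ to them and $F_0$ leaves the proofs of Lemmas 10, 11, 13 and 14 unchanged. The energy and rank conclusions of Theorem 15(3) then still hold.

## 7 Stability of Nonlinear Framelet Message Passing

We return to the variance in (2).

**Theorem 18 (Stability).** *Let $X_t$ and $\tilde X_t$ follow (2) with the same weights. For every $t$,*
$$\mathbb E\|X_t\|^2=\|X_0\|^2,\qquad\mathbb E\|X_t-\tilde X_t\|^2\le\|X_0-\tilde X_0\|^2.$$

*Proof.* For real $z\ne z'$, the difference quotients of $\sigma$ at $(z,z')$ and at $(-z,-z')$ lie in $[a,1]$ and sum to $1+a$. Hence
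$$(\sigma(z)-\sigma(z'))^2+(\sigma(-z)-\sigma(-z'))^2\le(1+a^2)(z-z')^2,$$
with equality when $z'=0$. Symmetry of the weights and tightness give
$$\mathbb E\big[\|X_{t+1}-\tilde X_{t+1}\|^2\mid X_t,\tilde X_t\big]\le\sum_r\|W_r(X_t-\tilde X_t)\|^2=\|X_t-\tilde X_t\|^2.$$
Equality holds when $\tilde X_t=0$. ∎

The next result explains why the gain of a tight frame is the relevant one.

**Proposition 19.** *Let $g$ be nonzero on the spectrum, with $\|g(0)\|=1$. Let $\gamma$ be the largest value of $\|g(\lambda)\|$ at a positive eigenvalue. If $\gamma>1$, the inequality in Theorem 18 fails. If $\gamma<1$, then $\bar E_t\to0$ exponentially almost surely for every nonzero input.*

*Proof.* If $\gamma>1$, take $\tilde X_0=0$ and let the columns of $X_0$ lie in a maximizing eigenspace. Then $\mathbb E\|X_1\|^2=\gamma^2\|X_0\|^2$.

If $\gamma<1$, treat the eigenspaces as bands. Identity (7), Lemma 8(ii) and Lemma 9 hold with the same proofs. Fix $\gamma'\in(\gamma,1)$. For a unit vector $v$, the law of large numbers gives
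$$\max_{j\ge1}\|\Pi^j_{0,t}\|\big/\|v^\top\Pi^0_{0,t}\|\le\Xi\,\gamma'^{\,t}\qquad\text{for all }t,$$
where $\Xi$ is bounded in probability, uniformly in $v$. If $\varepsilon_0$ is small, then $\varepsilon_t\le2\varepsilon_0\Xi\gamma'^{\,t}$ before the first kink. By Lemma 8(ii), no kink ever occurs with probability at least $1/2$. Lemma 9 and Lévy's zero–one law now show that almost surely there are finitely many kinks. After the last one, (7) gives exponential decay. ∎

## 8 Related Work

### 8.1 Oversmoothing and Its Prevention

Exponential oversmoothing was proved by Oono and Suzuki (2020) and Cai and Wang (2020). Di Giovanni et al. (2023) used the normalized energy to distinguish low-frequency from high-frequency dominance. Roth and Liebig (2023) and Zhang et al. (2025) emphasized rank collapse.

The closest result for random weights is that of Chen et al. (2025). They compute exponential rates for *linear* networks, and they find residual models in which decay is at most subexponential. A vanishing exponential rate does not decide whether oversmoothing occurs. Both cases of Corollary 16 have equal growth rates in all bands.

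Other positive results use initial residual connections or normalization in linearized networks (Scholkemper et al., 2025), depth-dependent residual scaling (DeZoort and Hanin, 2023), or injected noise (Haghir Chehreghani, 2026). Epping et al. (2024) find a non-oversmoothing phase at infinite width and large weight variance. Our result concerns a fixed nonlinear architecture whose infinite-width limit oversmooths.

### 8.2 Capture Problems and Critical Random Dynamics

Bramson and Griffeath (1991) showed that three Brownian predators have infinite expected capture time. Li and Shao (2001) proved finiteness for five, and Ratzkin and Treibergs (2009) proved it for four. We use their results through (5). The reduction of a nonlinear graph network to this problem is, to our knowledge, new.

Intermittency caused by a single zero Lyapunov exponent is well known; see Gharaei and Homburg (2017) and Goverse et al. (2025). It corresponds to our case $n=1$. The sign symmetrization in Section 5.1 is familiar from random ReLU networks (Hanin and Nica, 2020). Lemmas 13 and 14 use state-dependent drift in the manner of Meyn and Tweedie (1994).

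## 9 Conclusion

A tight framelet system can make a deep nonlinear network both mean-square stable and free of oversmoothing at random initialization. Energy conservation alone does not achieve this. It equalizes the growth rates of the bands, and a capture exponent then decides the outcome. For well-separated bands on a generic graph, four high bands are necessary and sufficient.

The lower bounds depend on the graph and the width, and we do not claim that they are numerically large. At $\beta=1$, Theorem 15 determines only the polynomial rate. The results concern exact transforms and independent Gaussian weights. Trained weights, residual updates and Chebyshev approximations remain to be studied.
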